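# The Price of Scalable Stability Tests for Distributed Event-Based State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event-based estimator of Muehlebach and Trimpe, $N$ agents share measurements over a bus. Stability is certified by one linear matrix inequality (LMI) for each of the $2^N$ sets of agents that may transmit. Their relaxation of linear size can require the estimator gains to be reduced by a factor of order $N$. This article determines how far that factor can be improved in the worst case. Suppose that each agent has at most $p$ outputs and that the Lyapunov norm contracts by $1-\delta$ when nobody transmits. Then $2N+1$ LMIs lose at most the factor $\min\{N,c_p\delta^{-p/(p+2)}\}$, a cube-root law for scalar sensors. For every fixed $p$, no sound polynomial-time test, whether based on LMIs or not, improves either exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bounds separate designs with an explicit Lyapunov certificate from designs in which the event-triggered system itself diverges under bounded disturbances. Under the randomized exponential time hypothesis, we also determine the exponent in the trade-off between this factor and running time. Finally, unless $\mathrm P=\mathrm{NP}$, the associated $\mathcal H_2$ synthesis problem cannot be approximated in polynomial time within a factor of $2^N$.

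## I. Introduction

When sensors transmit only on demand, the set of measurements that reaches an estimator changes from one time step to the next. This saves bandwidth, but a stability guarantee must then account for many communication patterns. Their number is exponential in the number of sensors.

Muehlebach and Trimpe [1] study this problem for $N$ agents that run copies of a state estimator and communicate over a common bus. They show that $2^N$ LMIs keep the disagreement between the copies bounded [1, Cor. V.2], and they use these LMIs as constraints in an $\mathcal H_2$ design. For large networks they give a relaxation with $O(N)$ LMIs [1, Cor. V.3]. The relaxation amounts to testing each agent on its own with its gain multiplied by $N$. A design that satisfies the full set of LMIs is therefore guaranteed to pass the relaxation only after its gains are divided by $N$. We call such a factor the *loss* of a test.

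A loss of $N$ looks wasteful. With scalar sensors, each agent changes the dynamics by a matrix of rank one, and the matrix cube theorem [3] approximates similar problems within $\pi/2$. Nevertheless, we show that the loss $N$ is essentially optimal as a function of $N$ alone. An improvement is possible when the dynamics without communication contract with a margin $\delta$ that is not too small. For at most $p$ outputs per agent, the results are as follows.

1. A system of $2N+1$ LMIs, never more conservative than [1, Cor. V.3], has loss at most $\min\{N,c_p\delta^{-p/(p+2)}\}$, with $c_1=4$ (Thm. IV.1).
2. Unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time test has loss $N^{1-\varepsilon}$, even for scalar sensors (Thm. V.3).
3. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such test has loss $\min\{N,\delta^{-p/(p+2)}\}^{1-\varepsilon}$. This holds for every fixed $p$ and every power-law relation between $N$ and $\delta$ (Thm. V.5).
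4. For $0\le\alpha<1$, loss $N^\alpha$ is attainable with $2^{O(N^{1-\alpha})}$ LMIs. Under the randomized exponential time hypothesis, no sound test improves the exponent $1-\alpha$ (Thm. V.6).
5. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a stabilizing gain whose cost is within a factor of $2^N$ of the optimal value of the design problem in [1] (Thm. VI.1).

Here, *sound* means only that the test never accepts a design whose event-triggered estimators diverge. The lower bounds thus cannot be avoided by using richer Lyapunov functions, or by exploiting that the triggers may not switch arbitrarily.

*Related Work:* The exponential family of LMIs also appears in [2, Lemma 1]. Our hard instances have no control input, so they apply to that estimator as well.

The LMI of linear size used below is the matrix cube relaxation of Ben-Tal and Nemirovski [3], and its analysis by duality and Gaussian vectors is their method. Their bounds, sharpened in [4], enlarge the cube about its center. In the present setting, this requires stability for *negative* multiples of individual gains. Scaling the gains instead enlarges the cube about a vertex. For that scaling, Passer, Shalit, and Solel [5] show that the dilation constant of $[0,1]^N$ equals $N$. This describes one particular relaxation for unstructured matrices. To our knowledge, the dependence on $\delta$ and $p$, and the matching bounds for arbitrary algorithms, are new.

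Exact robust stability analysis is NP-hard [6], and the real structured singular value is hard to approximate [7]. In the problem considered here, the stable instances come with an explicit quadratic Lyapunov function, and a finite loss is always attainable. Our reductions borrow from Feige and Reichman [8] the idea of merging several linear equations into one by a random combination. The trade-off between time and loss is modeled on the one for independent sets in [9], and it uses the same probabilistically checkable proofs.

*Outline:* Sec. II recalls the estimator, and Sec. III defines tests and their loss. Upper bounds are derived in Sec. IV and lower bounds in Sec. V. Synthesis is treated in Sec. VI. Sec. VII gives two explicit examples, and Sec. VIII concludes.

## II. Architecture

The model is that of [1]. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The positive part of a number or a symmetric matrix is denoted by $(\cdot)_+$.

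### A. Plant and Estimators

The plant is

$$x(k)=Ax(k-1)+Bu(k-1)+v(k-1),\qquad y_i(k)=C_ix(k)+w_i(k),$$

with $x(k)\in\mathbb R^n$. Agent $i\in\{1,\dots,N\}$ measures $y_i$, which has at most $p$ components, and applies the input $u_i=F_i\hat x_i$. The stacked matrices are denoted by $C$ and $F$, and $G:=A+BF$ is assumed to be Schur stable. With gains $L=(L_1,\dots,L_N)$, the estimates evolve as

$$
\begin{aligned}
\hat x_i(k|k-1)&=G\hat x_i(k-1),\\
\hat x_i(k)&=\hat x_i(k|k-1)+\sum_{j\in\mathcal I(k)}L_j\big(y_j(k)-C_j\hat x_i(k|k-1)\big)+d_i(k).
\end{aligned}\tag{1}
$$

The set of transmitting agents is determined by thresholds $\Delta_j\succ0$:

$$\mathcal I(k)=\big\{j:\ |\Delta_j^{-1}(y_j(k)-C_j\hat x_j(k|k-1))|\ge1\big\}.\tag{2}$$

The disturbances $v$, $w_i$, and $d_i$ are bounded. The inter-agent error $\epsilon_{ji}=\hat x_j-\hat x_i$ satisfies

$$\epsilon_{ji}(k)=A_{\rm cl}(\mathcal I(k))\epsilon_{ji}(k-1)+d_j(k)-d_i(k),\qquad A_{\rm cl}(S):=\Big(I-\sum_{m\in S}L_mC_m\Big)G.$$

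### B. Stability Certificates

A matrix $P\succ0$ *certifies* $L$ if

$$A_{\rm cl}(S)^{\mathsf T}PA_{\rm cl}(S)\prec P\qquad\text{for all }S\subseteq\{1,\dots,N\}.\tag{3}$$

It does so *with margin* $\delta\in(0,1]$ if, in addition, $G^{\mathsf T}PG\preceq(1-\delta)^2P$. The margin concerns only the pattern $S=\emptyset$, and every certificate has some positive margin.

Condition (3) makes the inter-agent error input-to-state stable. If $(I-LC)A$ is also Schur stable, so is the closed loop [1, Sec. V]. For $F=0$, this additional requirement already follows from (3).

Define

$$D_0:=\begin{pmatrix}P&PG\\ G^{\mathsf T}P&P\end{pmatrix},\qquad D_m:=\begin{pmatrix}0&PL_mC_mG\\ (PL_mC_mG)^{\mathsf T}&0\end{pmatrix}.$$

By a Schur complement, (3) is equivalent to

$$\sum_{m\in S}D_m\prec D_0\qquad\text{for all }S\subseteq\{1,\dots,N\}.\tag{4}$$

In particular, if $P$ certifies $L$, then it certifies $tL$ for all $t\in[0,1]$, with the same margin.

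The relaxation [1, Cor. V.3] asks for $H\succeq D_0\succ0$ such that $D_0-D_m\succ\frac{N-1}{N}H$ for all $m$. The best choice is $H=D_0$, so the relaxation is equivalent to

$$D_0\succ0,\qquad ND_m\prec D_0\quad(m=1,\dots,N).\tag{5}$$

## III. Problem Formulation

A design $(A,B,C,F,L)$ *diverges* if, for every choice of thresholds, there are an initial condition and bounded disturbances for which (1), (2) produce an unbounded inter-agent error.

A *test* is an algorithm that receives a design and a matrix $P\succ0$, all with rational entries, and either accepts or rejects.

- The test is *sound* if it never accepts a diverging design.
- The test has *loss* $\kappa=\kappa(N,\delta)$ if it accepts whenever $P$ certifies $\kappa L$ with margin $\delta$.

A test with loss $\kappa$ therefore has to recognize only those designs whose gains could be multiplied by $\kappa$ without violating (3). The matrix $P$ is a hint that the test may ignore, so our lower bounds also hold for tests that search for $P$ themselves.

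Checking (4) is sound and has loss $1$. Checking (5) is sound and has loss $N$. The objective is to find the smallest loss that a sound test can attain in a given running time.

## IV. Scalable Stability Conditions

Condition (5) allots the same share $D_0/N$ to every agent. The shares can instead be made decision variables, as in [3]. Partition the agents into groups $\mathcal G_1,\dots,\mathcal G_r$, and ask for symmetric matrices $X_1,\dots,X_r$ with

$$X_j\succeq\sum_{m\in S}D_m\quad\text{for all }j\text{ and all }S\subseteq\mathcal G_j,\qquad\quad\sum_{j=1}^rX_j\prec D_0.\tag{6}$$

The case $S=\emptyset$ gives $X_j\succeq0$. The conditions are linear in $P$, $PL_m$, and $X_j$, so they can replace (3) in the synthesis of [1]. Balanced groups give at most $r2^{\lceil N/r\rceil}+1$ LMIs, and groups of size one give $2N+1$.

Put $q=p/2$, and fix a constant $c_p\ge1$ with

$$c_p^{\,q+1}>K_p(c_p+2)^q,\qquad K_p:=\Gamma(q+2)\,(e/q)^q.\tag{7}$$

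Since $K_1^2=9\pi e/8<64/6$, one can take $c_1=4$.

**Theorem IV.1.** *If (6) is feasible, then $P$ certifies $L$. Conversely, (6) is feasible whenever $P$ certifies $\kappa L$ with margin $\delta$, where*

$$\kappa=\min\big\{r,\ c_p\,\delta^{-p/(p+2)}\big\}.$$

*Moreover, (5) implies that (6) is feasible.*

*Proof.* Splitting a set $S$ along the groups shows that (6) implies (4).

If $P$ certifies $rL$, then $X_j=(1-\eta)D_0/r$ solves (6) for small $\eta>0$. If (5) holds, then $X_j=(1-\eta)|\mathcal G_j|D_0/N$ does.

It remains to treat $\kappa=c_p\delta^{-q/(q+1)}$. We may assume groups of size one, since a solution for these can be summed over larger groups. Let $E_m:=\kappa D_0^{-1/2}D_mD_0^{-1/2}$. Apply (4), for the gain $\kappa L$, to the set $S=\{m:z^{\mathsf T}E_mz>0\}$. This gives

$$\sum_m(z^{\mathsf T}E_mz)_+\le|z|^2\qquad\text{for all }z\in\mathbb R^{2n}.\tag{8}$$

The margin implies $D_0\succeq\delta\,\mathrm{diag}(P,P)$. Condition (3) for the full set of agents implies $D_0-\kappa\sum_mD_m\preceq2\,\mathrm{diag}(P,P)$. Hence

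$$-\sum_mE_m\preceq\frac2\delta I.\tag{9}$$

*Step 1: Duality.* Suppose that (6) is infeasible. Then the convex set $\{\sum_mY_m:Y_m\succeq0,\ Y_m\succeq E_m\}$ is disjoint from the open convex set $\{Y:Y\prec\kappa I\}$. Separation yields $Z\succeq0$ with $\operatorname{tr}Z=1$ and $\sum_m\operatorname{tr}(ZY_m)\ge\kappa$ for all admissible $Y_m$.

For $Z_\eta=Z+\eta I$ with $\eta>0$, the matrices

$$Y_m=Z_\eta^{-1/2}\big(Z_\eta^{1/2}E_mZ_\eta^{1/2}\big)_+Z_\eta^{-1/2}$$

are admissible, and $\operatorname{tr}(ZY_m)\le\operatorname{tr}(Z_\eta Y_m)$. Let $a_m$ be the sum of the positive eigenvalues of $Z^{1/2}E_mZ^{1/2}$, and let $-b_m$ be the sum of the negative ones. Letting $\eta\to0$ and using (9), we obtain

$$a:=\sum_ma_m\ge\kappa,\qquad b:=\sum_mb_m\le a+\frac2\delta.\tag{10}$$

*Step 2: A Gaussian test vector.* The quadratic form of $D_m$ vanishes on $\{(z_1,z_2):C_mGz_2=0\}$, a subspace of codimension at most $p$. Thus $Z^{1/2}E_mZ^{1/2}$ has at most $p$ negative eigenvalues. Write them as $-\lambda_1,\dots,-\lambda_p$, padding with zeros if necessary.

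Let $z\sim\mathcal N(0,Z)$, let $\zeta_1,\dots,\zeta_p$ be independent standard normal variables, and put $\chi=\sum_i\zeta_i^2$. Then

$$\mathbb E(z^{\mathsf T}E_mz)_+\ \ge\ \mathbb E\Big(a_m-\sum_i\lambda_i\zeta_i^2\Big)_+\ \ge\ \mathbb E\big(a_m-b_m\chi/p\big)_+.$$

The first inequality is Jensen's inequality in the coordinates belonging to positive eigenvalues. The second holds because the middle expression is convex and symmetric in $(\lambda_1,\dots,\lambda_p)$.

Sum over $m$, and use (8), (10), and the subadditivity of the positive part. With $t:=a/(a+2/\delta)\le1$, this gives

$$1\ \ge\ \mathbb E(a-b\chi/p)_+\ \ge\ a\,\mathbb E\Big(1-\frac{\chi}{pt}\Big)_+.$$

*Step 3: Conclusion.* The density of $\chi$ is $u^{q-1}e^{-u/2}/(2^q\Gamma(q))$, and $e^{-u/2}\ge e^{-q}$ on $[0,pt]$. Therefore

$$\mathbb E\Big(1-\frac{\chi}{pt}\Big)_+\ge\frac{e^{-q}}{2^q\Gamma(q)}\cdot\frac{(pt)^q}{q(q+1)}=\frac{t^q}{K_p}.$$

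Since $a\ge\kappa$ and $\kappa\le c_p/\delta$, we have $t\ge\kappa\delta/(c_p+2)$. It follows that

$$K_p\ge at^q\ge\frac{\kappa^{q+1}\delta^q}{(c_p+2)^q}=\frac{c_p^{\,q+1}}{(c_p+2)^q},$$

which contradicts (7). ∎

**Remark.** Thm. IV.1 yields a test in the sense of Sec. III, with twice the stated loss. Reject unless $D_0\succ0$. Otherwise, replace the last inequality in (6) by $\sum_jX_j\preceq\tau D_0$ and minimize $\tau$. This program has an explicit interior ball and bounded sublevel sets, with radii of polynomial bit length. The ellipsoid method [10] therefore finds its value to within $1/4$, in time polynomial in the input length and the number of LMIs. Accept if the computed value is below $3/4$.

## V. Lower Bounds

We first show that one unstable pattern suffices for divergence when $F=0$. We then construct estimators whose stability depends on how many linear equations from a given list can hold simultaneously.

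### A. Divergence of the Event-Based System

**Lemma V.1.** *Let $F=0$ and $N\ge2$. If $A_{\rm cl}(S)$ has spectral radius greater than one for some $S\ne\emptyset$, then the design diverges.*

*Proof.* Take $x(0)=0$ and $v=0$, so that $y_j=w_j$. Fix $i\in S$. Let $\hat x_j(0)=0$ for $j\neq i$, and choose $\hat x_i(0)$ such that $A_{\rm cl}(S)^k\hat x_i(0)$ is unbounded.

For $j\notin S$, set $w_j=0$. For $j\in S$, fix a unit vector $e_j$ and set $w_j(k)=\pm\Delta_je_j$, with the sign chosen so that agent $j$ transmits. This is possible because $\max\{|e_j-z|,|-e_j-z|\}\ge1$ for every $z$. Finally, set $d_l(k)=-\sum_{j\in S}L_jw_j(k)$ for all agents $l$. These disturbances are bounded.

By induction on $k$, agents outside $S$ have zero innovation, so $\mathcal I(k)=S$. Update (1) then reads $\hat x_l(k)=A_{\rm cl}(S)\hat x_l(k-1)$ for every $l$. Hence $\hat x_j$ remains zero for $j\ne i$, while $\hat x_i$ is unbounded. ∎

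### B. A Family of Estimators

Write $x=(x_0,\dots,x_{n-1})$, and define $R_0\in\mathbb R^{p\times n}$ by $R_0x=(x_0,0,\dots,0)$. The data of the construction are matrices $R_1,\dots,R_M\in\mathbb R^{p\times n}$ and numbers

$$\theta\ge1,\qquad\kappa\ge1,\qquad\Lambda\ge\sum_{m=1}^M\big(\|R_m\|_F^2+1\big).$$

There are $N=2M$ agents, labeled $(m,+)$ and $(m,-)$. Set $B=0$, $F=0$, and

$$\delta=\frac{\theta}{\Lambda+\theta},\qquad A=(1-\delta)I,\qquad C_{m\pm}=R_m\mp R_0,\qquad L_{m\pm}=\frac{(R_m\pm R_0)^{\mathsf T}}{4\Lambda\kappa}.\tag{11}$$

Each agent damps the error along the rows of $R_m$ and excites it along $x_0$. The agents are paired so that their skew-symmetric contributions cancel:

$$L_{m+}C_{m+}+L_{m-}C_{m-}=\frac{R_m^{\mathsf T}R_m-R_0^{\mathsf T}R_0}{2\Lambda\kappa}.\tag{12}$$

**Lemma V.2.** *The design (11) has the following properties.*

*(a) Suppose that, for every $x$, at most $\theta$ indices $m\ge1$ satisfy $|R_mx|<2|x_0|$. Then $P=I$ certifies $\kappa L$ with margin $\delta$.*

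*(b) Suppose that some $x\neq0$ with $|x|^2\le2x_0^2$ satisfies $R_mx=0$ for at least $8\kappa\theta$ indices $m$. Then some $A_{\rm cl}(S)$ is symmetric and has an eigenvalue of at least $1+\delta$. In particular, the design diverges.*

*Proof.* (a) Fix a set $S$ of agents. Put $\mu=1/(4\Lambda)$ and

$$K=\sum_{(m,\pm)\in S}(R_m\pm R_0)^{\mathsf T}(R_m\mp R_0).$$

For the gain $\kappa L$, we have $A_{\rm cl}(S)=(1-\delta)(I-\mu K)$. Moreover,

$$x^{\mathsf T}Kx=\sum_S\big(|R_mx|^2-x_0^2\big).$$

The sum of $\|R_m\pm R_0\|_F^2$ over all agents is at most $2\Lambda$. The Cauchy–Schwarz inequality therefore gives

$$|Kx|^2\le2\Lambda\sum_S|(R_m\mp R_0)x|^2\le\frac1\mu\sum_S\big(|R_mx|^2+x_0^2\big).$$

Combining these relations yields

$$|(I-\mu K)x|^2\le|x|^2+\mu\sum_S\big(3x_0^2-|R_mx|^2\big)\le(1+6\mu\theta)|x|^2,$$

because at most $2\theta$ terms of the sum are positive. Since $1-\delta=1/(1+4\mu\theta)$, it follows that $|A_{\rm cl}(S)|<1$. The margin is $\delta$ because $G=(1-\delta)I$.

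(b) Let $S$ contain both agents of every index $m$ with $R_mx=0$. By (12), the matrix $A_{\rm cl}(S)$ for the gain $L$ is symmetric, and

$$\frac{x^{\mathsf T}A_{\rm cl}(S)x}{|x|^2}\ge(1-\delta)\Big(1+\frac{8\kappa\theta}{2\Lambda\kappa}\cdot\frac{x_0^2}{|x|^2}\Big)\ge(1-\delta)\Big(1+\frac{2\theta}\Lambda\Big)=1+\delta.$$

Divergence follows from Lemma V.1. ∎

The matrices $R_m$ will encode conjunctions of literals in Boolean variables $\xi_1,\dots,\xi_h$. Let $n=h+1$. Associate the linear form $x_0-hx_i$ with the literal $\xi_i$, and the form $x_0+hx_i$ with its negation. Number these forms $f_1,\dots,f_{2h}$, and identify a conjunction with a subset of $\{1,\dots,2h\}$. Two facts are immediate.

- **(E)** Given an assignment, set $x_0=1$, and set $x_i=1/h$ or $-1/h$ according to whether $\xi_i$ is true or false. Then $|x|^2\le2x_0^2$, and $f_j(x)=0$ for every true literal $j$.
- **(R)** Given $x$ with $x_0\ne0$, declare $\xi_i$ true if $x_i/x_0\ge0$, and false otherwise. Then $|f_j(x)|\ge|x_0|$ for every false literal $j$.

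### C. Dependence on the Number of Agents

We use Zuckerman's theorem [11]: for every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish graphs on $h$ vertices with independence number at most $h^\eta$ from those with independence number at least $h^{1-\eta}$.

**Theorem V.3.** *Fix $\varepsilon\in(0,1)$. Among designs with scalar sensors, $F=0$, and $A=(1-\delta)I$, where $\delta\in(0,1)$ is part of the input, it is NP-hard to distinguish the following cases:*

*(a) $P=I$ certifies $N^{1-\varepsilon}L$;*

*(b) some $A_{\rm cl}(S)$ is symmetric with an eigenvalue of at least $1+\delta$, so that the design diverges.*

*Hence, unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time test has loss $N^{1-\varepsilon}$.*

*Proof.* Fix an integer $\ell>3/\varepsilon$, and take a graph from Zuckerman's theorem with $\eta=1/\ell$. Introduce one variable per vertex. For each $\ell$-tuple of vertices, form the conjunction stating that these vertices are true and all their neighbors are false. This gives $M=h^\ell$ conjunctions $T_1,\dots,T_M$.

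Under any assignment, the true vertices without a true neighbor form an independent set $U$, and exactly $|U|^\ell$ conjunctions hold. Every independent set arises in this way. Thus either no assignment satisfies more than $h$ conjunctions, or some assignment satisfies at least $h^{\ell-1}$.

Apply (11) with the smallest admissible $\Lambda$ and

$$R_mx=4\sum_{j\in T_m}b^{mj}f_j(x),\qquad b=17h^2,\qquad\theta=3h^2,\qquad\kappa=\frac{h^{\ell-3}}{24}.$$

All numbers have polynomial bit length. For large $h$, we have $\kappa\ge(2h^\ell)^{1-\varepsilon}=N^{1-\varepsilon}$.

If some assignment satisfies $h^{\ell-1}=8\kappa\theta$ conjunctions, then (E) and Lemma V.2(b) give case (b).

Otherwise, we verify the hypothesis of Lemma V.2(a). It is vacuous for $x_0=0$, so fix $x$ with $x_0\ne0$. Call $m$ *exceptional* if there are $j<l$ with $f_j(x)f_l(x)\ne0$ and

$$\frac1{4h}\le\frac{b^{ml}|f_l(x)|}{b^{mj}|f_j(x)|}\le4h.$$

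Increasing $m$ by one multiplies this ratio by at least $b>16h^2$. Each pair $(j,l)$ therefore accounts for at most one index, and at most $2h^2$ indices are exceptional.

Suppose that $m$ is not exceptional and that $T_m$ is false under the assignment in (R). The largest of the numbers $b^{mj}|f_j(x)|$, $j\in T_m$, is then at least $|x_0|$. There are fewer than $2h$ others, and each is less than $1/(4h)$ times the largest. Hence $|R_mx|\ge2|x_0|$.

Consequently, at most $h+2h^2\le\theta$ indices satisfy $|R_mx|<2|x_0|$, and Lemma V.2(a) gives case (a). ∎

In particular, deciding feasibility of the conditions of [1, Cor. V.2] or [1, Thm. V.1] is coNP-hard, since both hold in case (a) and fail in case (b).

### D. Dependence on the Margin and the Running Time

The margin in the preceding proof is exponentially small. Matching Thm. IV.1 requires much smaller coefficients, which can be obtained by choosing them at random.

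**Lemma V.4.** *Fix $p\ge1$ and rational numbers $\gamma>0$ and $\eta\in(0,1)$. A randomized polynomial-time algorithm maps 3SAT formulas of sufficiently large size $\nu$ to integer data for (11) with*

$$N=\nu^{1+\gamma+o(1)},\qquad\kappa=\nu^{\gamma(1-\eta)+o(1)},\qquad1/\delta\le\nu^{3+\gamma(p+2)/p+o(1)}.$$

*With probability $1-o(1)$, the hypothesis of Lemma V.2(a) holds if the formula is unsatisfiable, and that of Lemma V.2(b) holds if it is satisfiable.*

*Proof.* The construction is given in App. A. ∎

**Theorem V.5.** *Fix $p\ge1$, $\varepsilon\in(0,1)$, and a rational $\beta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no sound polynomial-time test has loss*

$$\min\big\{N,\ \delta^{-p/(p+2)}\big\}^{1-\varepsilon}.$$

*This remains true on instances with $p$ outputs per agent, $F=0$, $P=I$, $A=(1-\delta)I$, and $\delta=1/\lceil N^\beta\rceil$.*

*Proof.* Put $\omega=p/(p+2)$. Choose a rational $\eta\in(0,\varepsilon)$ and an integer $\gamma$ with

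$$\gamma(1-\eta)>(\gamma+3)(1-\varepsilon).\tag{13}$$

Let $\Omega=\nu^{\gamma+3}$. For large $\nu$, the design from Lemma V.4 satisfies $N\le\Omega$ and $\delta^{-\omega}\le\Omega$.

We can increase $N$ by adding agents with $C_i=0$ and $L_i=0$, and we can decrease $\delta$ by increasing $\Lambda$. Lemma V.2 remains valid under both operations. We use them to arrange

$$N=\big\lceil\Omega^{\max\{1,\,1/(\beta\omega)\}}\big\rceil,\qquad\delta=1/\lceil N^\beta\rceil.$$

These values can be reached because they satisfy $N\ge\Omega$ and $\delta^{-\omega}\ge\Omega$. They also satisfy $\min\{N,\delta^{-\omega}\}=O(\Omega)$. By (13), $\kappa$ exceeds the assumed loss for large $\nu$.

With probability $1-o(1)$, the test therefore accepts if the formula is unsatisfiable and rejects if it is satisfiable. This places 3SAT in BPP. ∎

The next result assumes the randomized exponential time hypothesis. By the sparsification lemma [12], this hypothesis implies that no bounded-error algorithm decides 3SAT formulas of size $\nu$ in time $2^{O(\nu^c)}$ for a constant $c<1$.

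**Theorem V.6.** *Fix $\alpha\in[0,1)$ and $\varepsilon\in(0,1-\alpha)$. There is a sound test with loss $N^\alpha$ whose running time is $2^{O(N^{1-\alpha})}$ times a polynomial in the input length. Under the randomized exponential time hypothesis, the first factor cannot be replaced by $2^{O(N^{1-\alpha-\varepsilon})}$, even for scalar sensors.*

*Proof.* For the upper bound, form $r=\lfloor N^\alpha\rfloor$ balanced groups, and check $r\sum_{m\in S}D_m\prec D_0$ for every subset $S$ of every group. These inequalities imply (4), and they hold if $P$ certifies $N^\alpha L$.

For the lower bound, choose rational $\gamma>0$ and $\eta\in(0,1)$ with

$$\alpha<\frac{\gamma(1-\eta)}{1+\gamma}<\frac\gamma{1+\gamma}<\alpha+\varepsilon.$$

Lemma V.4 with $p=1$ gives $\kappa\ge N^\alpha$ for large $\nu$, so the test decides 3SAT with bounded error. Since $(1+\gamma)(1-\alpha-\varepsilon)<1$, its running time would be $2^{O(\nu^c)}$ for some $c<1$. ∎

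## VI. Synthesis

A design algorithm is free to change the directions of the gains, so synthesis might conceivably be easier than testing. We show that it admits no useful approximation guarantee.

Let $V\succ0$ and $W\succ0$ be the covariances of $v$ and $w$, and define

$$\hat A=(I-LC)A,\qquad\hat B=\big(-LW^{1/2},\ (I-LC)V^{1/2}\big).$$

The steady-state mean square error under full communication is $J(L)=\sum_{k\ge0}\|\hat A^k\hat B\|_F^2$. After taking Schur complements, the gain design of [1, Sec. VI-B] has the optimal value

$$J^\star=\inf_{P\succ0,\,L}\Big\{\operatorname{tr}(\hat B^{\mathsf T}P\hat B):\ \hat A^{\mathsf T}P\hat A+I\prec P,\ \ P\text{ certifies }L\Big\}.\tag{14}$$

At every feasible point, $J(L)$ is at most the objective value. If $F=0$ and $A$ is Schur stable, the problem is feasible with $L=0$.

**Theorem VI.1.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every instance with scalar sensors, $F=0$, and Schur stable $A$, a gain $L$ such that the design does not diverge and $J(L)\le2^NJ^\star$.*

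*Proof.* The reduction is given in App. B. ∎

The algorithm in Thm. VI.1 need not supply a certificate, and its output need not satisfy any LMI.

## VII. Examples

The following examples require no complexity assumption. In both, (6) is used with groups of size one.

### A. Decoupled Plants

Let $n=N$, $A=2I$, $B=C=I$, and $F=-\frac32I$, so that $G=\frac12I$. Each agent measures and controls one coordinate. For every $N$, the choice $L=P=I$ gives $(I-LC)A=0$ and satisfies (6) with

$$X_m=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes e_me_m^{\mathsf T},$$

where $e_m$ is the $m$th standard basis vector.

In contrast, (5) with any $P$ requires $\frac12(I-NL_me_m^{\mathsf T})$ to be Schur stable. This matrix has the eigenvalue $(1-NL_{mm})/2$, so $L_{mm}<3/N$. Hence $\operatorname{tr}((I-LC)A)>2(N-3)$, which is at least $N$ for $N\ge6$. With six or more of these plants, the relaxation [1, Cor. V.3] admits no gain for which $(I-LC)A$ is Schur stable.

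### B. The Cube-Root Law with Two States

Apply (11) with $n=2$, $p=1$, and

$$R_mx=4(mx_0-Mx_1),\qquad\theta=1,\qquad\Lambda=33M^3.$$

For $x_0\ne0$, the inequality $|R_mx|<2|x_0|$ means $|m-Mx_1/x_0|<1/2$, which holds for at most one $m$. By Lemma V.2(a), $P=I$ certifies $\kappa L$ with margin $\delta=1/(33M^3+1)$.

Suppose that $L$ satisfies (6) with some $P\succ0$. Let $Y_m\succeq0$ be the $2\times2$ matrix obtained by evaluating the quadratic form of $X_{m+}+X_{m-}$ at vectors $(z,-z)$. The last inequality in (6) gives $\sum_mY_m\prec2\delta P$.

The symmetric matrix $R_m^{\mathsf T}R_m-R_0^{\mathsf T}R_0$ has an eigenvalue of at most $-1/2$, as its Rayleigh quotient at $(M,m)$ shows. For a corresponding eigenvector $z$, (12) and the identity $(1-\delta)/\Lambda=\delta$ yield

$$z^{\mathsf T}Y_mz\ge-\frac\delta\kappa\,z^{\mathsf T}P\big(R_m^{\mathsf T}R_m-R_0^{\mathsf T}R_0\big)z\ge\frac\delta{2\kappa}\,z^{\mathsf T}Pz.$$

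Thus $\operatorname{tr}(P^{-1}Y_m)\ge\delta/(2\kappa)$. Summing over $m$ gives $M\delta/(2\kappa)<4\delta$, and therefore

$$\kappa>\frac N{16}\ge\frac{\delta^{-1/3}}{26}.$$

For scalar sensors, both bounds $N$ and $4\delta^{-1/3}$ on the loss of (6) are thus attained up to constants with only two states, even when $P$ is optimized.

## VIII. Conclusion

Unless $\mathrm P=\mathrm{NP}$, the factor $N$ lost by the scalable stability condition of [1] cannot be reduced to $N^{1-\varepsilon}$ by any sound polynomial-time test. What can be gained is governed by the contraction margin. For a fixed number $p$ of outputs per agent, a system of LMIs of linear size has loss $O(\delta^{-p/(p+2)})$, independently of $N$. This exponent is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hardness results concern worst-case instances of growing state dimension, and they leave room for better tests on structured systems such as vehicle platoons.

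## Appendix A: Proof of Lemma V.4

We use the following result, which combines [13] and [14]; see also [9, Thm. 4.2].

> For every sufficiently large constant $\ell$, 3SAT on inputs of size $\nu$ has a polynomial-time nonadaptive verifier that uses $(1+o(1))\log_2\nu$ random bits and reads $\ell^2+2\ell$ bits of a proof. For each random string, it accepts at most $2^{2\ell}$ of the possible answers. A satisfiable formula has a proof that is accepted with probability $1-o(1)$. For an unsatisfiable formula, every proof is accepted with probability at most $s:=2^{1-\ell^2}$.

Fix $\ell$ so large that $2^{-2\ell-1}\ge s^\eta$. Regard the proof bits that can be read as Boolean variables $\xi_1,\dots,\xi_h$. After adding unused variables, we may assume $h\ge\nu$ and $h=\nu^{1+o(1)}$.

*Random conjunctions.* Draw a random string of the verifier and a uniform index in $\{1,\dots,2^{2\ell}\}$. Form the conjunction stating that the queried bits equal the accepted answer with this index. If there is no such answer, use $\xi_1\wedge\neg\xi_1$. For a satisfiable formula and large $\nu$, some assignment satisfies this conjunction with probability at least $s^\eta$. For an unsatisfiable formula, every assignment does so with probability at most $s$.

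Let $Q=s^{-t}$, where $t$ is the smallest integer with $Q^p\ge\nu^\gamma$. Then $Q^p=\Theta(\nu^\gamma)$. Let $T$ be the conjunction of $pt$ independent draws, which contains $O(\log h)$ literals. For $T$, the two probability bounds become $Q^{-p\eta}$ and $Q^{-p}$.

*The data.* Put $h'=h\lceil\log_2h\rceil^3$ and

$$M=h'Q^p,\qquad\theta=12h',\qquad\kappa=\big\lfloor Q^{p(1-\eta)}/192\big\rfloor,\qquad\Lambda=129\,p\,h^3Q^2M.$$

Draw independent copies $T_1,\dots,T_M$ of $T$. Let each of the $p$ rows of $R_m$ be a linear form

$$4\sum_{j\in T_m}a_jf_j,$$

where all coefficients $a_j$, in all rows, are independent and uniform on $\{1,\dots,Q\}$.

The entries of $R_m$ have magnitude at most $8hQ$. Hence $\|R_m\|_F^2+1\le129ph^3Q^2$, and $\Lambda$ is admissible. Furthermore,

$$1/\delta=1+\Lambda/\theta\le12\,p\,h^3Q^{p+2}.$$

This gives the stated sizes of $N=2M$, $\kappa$, and $\delta$.

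*Satisfiable formulas.* Fix an assignment that satisfies $T$ with probability at least $Q^{-p\eta}$. The number of conjunctions $T_m$ that it satisfies is binomial, with mean at least $h'Q^{p(1-\eta)}\to\infty$. With probability $1-o(1)$, this number is at least

$$\tfrac12h'Q^{p(1-\eta)}\ge8\kappa\theta.$$

By (E), the hypothesis of Lemma V.2(b) then holds.

*Unsatisfiable formulas.* By homogeneity, it suffices to consider vectors with $x_0=1$. Call $m$ *active at $x$* if every component of $R_mx$ lies in $(-2,2)$. Every index with $|R_mx|<2$ is active.

First fix $x$. The assignment in (R) satisfies $T_m$ with probability at most $Q^{-p}$. If it does not, some $j\in T_m$ has $|f_j(x)|\ge1$. In each row, condition on all coefficients except $a_j$. The possible values of that row at $x$ are at least $4$ apart, so at most one of them lies in $(-2,2)$. The rows are independent given $T_m$, and therefore

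$$\Pr(m\text{ is active at }x)\le2Q^{-p}.$$

The number of active indices is a sum of independent indicators with mean at most $2h'=\theta/6$. By the Chernoff bound, it reaches $\theta$ with probability at most $(e/6)^\theta\le2^{-\theta}$.

It remains to treat all $x$ simultaneously. A row is specified by $O(\log h)$ literals and their coefficients, so there are only $2^{O(\log^2h)}$ possible rows $\rho$. Whether an index is active depends on $x$ only through the signs of the affine functions $\rho x-2$ and $\rho x+2$.

Any $H$ affine functions on $\mathbb R^h$ have at most $\sum_{i\le h}2^i\binom Hi\le(2H+1)^h$ sign vectors in $\{-,0,+\}^H$. It therefore suffices to consider $2^{O(h\log^2h)}$ vectors $x$, which can be fixed before the random choices are made. The total failure probability is at most

$$2^{O(h\log^2h)-12h\log_2^3h}=o(1).$$

Outside this event, the hypothesis of Lemma V.2(a) holds. ∎

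## Appendix B: Proof of Theorem VI.1

Take a design $(A,C,L)$ from Thm. V.3 with $\varepsilon=1/2$ and $N\ge4$. Define a plant with $n+N$ states, $N$ scalar sensors, and no input by

$$A'=\begin{pmatrix}A&0\\0&0\end{pmatrix},\qquad C'=\begin{pmatrix}C&I_N\end{pmatrix}.$$

Its noise covariances are

$$V=L^\circ(L^\circ)^{\mathsf T}+\sigma^2I,\qquad W=\sigma^2I,\qquad\text{where }L^\circ=\begin{pmatrix}L\\I_N-CL\end{pmatrix}.$$

To specify $\sigma$, let the integer $c\ge2$ bound the Frobenius norms of $C$, $L^\circ$, and $I-L^\circ C'$. Put

$$\varrho=\frac\delta{2nc},\qquad\lambda=\frac{6c^4}\delta,$$

and choose a rational $\sigma>0$ with $2^{N+1}\lambda c^2\sigma^2<\varrho^2$. All these numbers can be computed in polynomial time.

Since $C'L^\circ=I_N$, every gain $L'$ satisfies $(I-L'C')L^\circ=L^\circ-L'$. The first term of the series for $J$ thus gives

$$J(L')\ge\|L'-L^\circ\|_F^2.\tag{15}$$

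Split $L'_m$ into its first $n$ entries $L'_{m,1}$ and its last $N$ entries $L'_{m,2}$. The inter-agent error of the new plant is governed by

$$A'_{\rm cl}(S)=\begin{pmatrix}\big(I-\sum_{m\in S}L'_{m,1}C_m\big)A&0\\-\sum_{m\in S}L'_{m,2}C_mA&0\end{pmatrix}.\tag{16}$$

*Case (a) of Thm. V.3.* The identity certifies $2L$. Each $A_{\rm cl}(S)$ is therefore the average of $A$ and a contraction, so $|A_{\rm cl}(S)|\le1-\delta/2$.

Take $L'=L^\circ$ and $P'=\mathrm{diag}(\lambda I_n,2I_N)$. The lower left block of (16) has norm at most $c^2$, and

$$\lambda(1-\delta/2)^2+2c^4+1<\lambda.$$

It follows that $A'_{\rm cl}(S)^{\mathsf T}P'A'_{\rm cl}(S)+I\prec P'$ for every $S$. Because $F=0$, the matrix $\hat A$ is $A'_{\rm cl}(S)$ for the full set of agents. Hence $(P',L^\circ)$ is feasible in (14), and

$$J^\star\le\lambda\sigma^2\big(\|L^\circ\|_F^2+\|I-L^\circ C'\|_F^2\big)\le2\lambda c^2\sigma^2.$$

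By (15), any gain with $J(L')\le2^NJ^\star$ satisfies $\|L'-L^\circ\|_F<\varrho$.

*Case (b) of Thm. V.3.* Let $A_{\rm cl}(S)$ be symmetric with an eigenvalue of at least $1+\delta$, and suppose that $\|L'-L^\circ\|_F<\varrho$. The upper left block of (16) then differs from $A_{\rm cl}(S)$ by a matrix of norm $\tau<\delta/(2n)$.

Along the segment between these two matrices, all eigenvalues remain in the union of the $n$ closed discs of radius $\tau$ around the eigenvalues of $A_{\rm cl}(S)$, by the Bauer–Fike theorem. Every connected component of this union has diameter at most $2n\tau<\delta$. By continuity of the eigenvalues, the upper left block of (16) has an eigenvalue of modulus greater than one. The design diverges by Lemma V.1. Thus every gain for which it does not diverge satisfies $\|L'-L^\circ\|_F\ge\varrho$.

Comparing $\|L'-L^\circ\|_F$ with $\varrho$, for the gain $L'$ returned by the algorithm, distinguishes the two cases of Thm. V.3 in polynomial time. This implies $\mathrm P=\mathrm{NP}$. ∎
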